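\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\msc}{\mathscr}
\newcommand{\bq}{\mathbf{q}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Color symmetry with four colors]{Color symmetry past the glass transition\\ in the four-color Potts spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mourrat showed that the Potts spin glass can break color symmetry when it has at least $58$ colors. The physics literature places the borderline at four colors, where ferromagnetic order is predicted to appear at the glass transition $\beta=2\sqrt2$. We prove that the four-color model remains color-symmetric up to some $\beta_*>2\sqrt2$. At every positive temperature, we also show that the uniform color profile is a strict local maximizer of the free energy, and that no profile whose two smallest entries are equal does better. Global optimality for $\beta>\beta_*$ is left open.
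\end{abstract}

\maketitle

Consider $N$ spins, each carrying one of $\kappa\ge2$ colors. Given independent standard Gaussians $(g_{ij})$, the Potts spin glass assigns to $\sigma\in\{1,\dots,\kappa\}^N$ the energy
\[
H_N(\sigma):=\frac1{\sqrt N}\sum_{i,j=1}^N g_{ij}\1_{\{\sigma_i=\sigma_j\}}.
\]
The \emph{profile} of $\sigma$ is its vector of color frequencies. It belongs to the simplex $\msc D$ of probability vectors in $\R^\kappa$, whose center we denote by $u$. Let $\Sigma_N(d,\ep)$ be the set of configurations whose profile is within $\ep$ of $d$ in each coordinate, and put
\[
F_N(\beta,d,\ep):=\frac1N\E\log\sum_{\sigma\in\Sigma_N(d,\ep)}e^{\beta H_N(\sigma)}.
\]

\begin{theorem}[{\cite{pan.potts}, \cite[Theorem~1.7]{bs}}]\label{t.limit}
As $N\to\infty$ and then $\ep\to0$, the upper and lower limits of $F_N(\beta,d,\ep)$ have a common value $f(\beta,d)$. If $d_N\to d$ and $\Sigma_N(d_N,0)\ne\emptyset$, then $F_N(\beta,d_N,0)\to f(\beta,d)$; in particular, $f(\beta,\cdot)$ is continuous. The unconstrained free energy converges to $\max_{\msc D}f(\beta,\cdot)$.
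\end{theorem}

Color symmetry is said to be \emph{preserved} if this maximum is attained at $u$. Mourrat \cite{mourrat} proved that it is broken for some $\beta$ as soon as $\kappa\ge58$, and one may ask how far this number can be lowered. In the physics works that he reviews, a ferromagnetic transition occurs after the glass transition when $\kappa=3$, before it when $\kappa>4$, and at the same point $\beta=2\sqrt2$ when $\kappa=4$. We show that the last of these transitions does not take place. Earlier work is discussed after the proofs.

\begin{theorem}[Four colors]\label{t.main}
Let $\kappa=4$.
\begin{enumerate}
\item There exists $\beta_*>2\sqrt2$ such that, for every $\beta\in(0,\beta_*]$, the profile $u$ is the unique maximizer of $f(\beta,\cdot)$.
\item For every $\beta\in(0,\infty)$, the profile $u$ is a strict local maximizer of $f(\beta,\cdot)$.
\item For every $\beta\in(0,\infty)$ and every $d\in\msc D$ whose two smallest entries are equal, we have $f(\beta,d)\le f(\beta,u)$.
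\end{enumerate}
Moreover, for every $\beta>2\sqrt2$, the free energy $f(\beta,u)$ is strictly smaller than its paramagnetic value $\log4+3\beta^2/32$.
\end{theorem}

Part (1) therefore reaches inside the glass phase. Part (3) covers the profiles in which one color is favored over three equal ones, and those supported on two colors, which are the competitors used in \cite{mourrat}.

The range $\beta<2\sqrt2$ follows from a concavity property valid for all $\kappa$. Beyond this range, we view a four-color spin as three Ising spins subject to a parity constraint, and show that the cost of this constraint is a series whose terms all have the same sign. Throughout, $|\cdot|$ and the dot denote the entrywise Euclidean norm and scalar product.

\begin{proposition}\label{p.concave}
For every $\kappa\ge2$ and $\beta\ge0$, the function
\[
d\mapsto f(\beta,d)+\Big(\frac\beta{\sqrt2}-\frac{(\kappa-2)\beta^2}{2\kappa}\Big)|d|^2
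\]
is concave on $\msc D$.
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection of $\R^\kappa$ onto $u^\perp$, and write $p_i:=Pe_{\sigma_i}$. We may replace $H_N$ by $H(\sigma):=N^{-1/2}\sum g_{ij}\,p_i\cdot p_j$, since the difference is centered and does not depend on $\sigma$. Fix $d^+,d^-\in\msc D$, and set $d:=(d^++d^-)/2$ and $w:=d^+-d^-$. Define
\[
A(g):=\frac1N\log\sum_{\sigma\in\Sigma_N(d,\ep)}e^{\beta H(\sigma)}.
\]

We first hide a partition of the sites in the disorder. Let $\eta$ be uniform on $\{\pm1\}^N$ and independent of $g$, let $0<\theta<1/\sqrt2$, and put $g'_{ij}:=g_{ij}+\theta\eta_i\eta_j/\sqrt N$. With $\eta'$ an independent copy of $\eta$, the density $\Lambda$ of the law of $g'$ with respect to that of $g$ satisfies
\[
\E\Lambda(g)^2=\E\exp\big(\theta^2(\eta\cdot\eta')^2/N\big)\le(1-2\theta^2)^{-1/2}.
\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}A(g)\le\beta^2/N$. Hence $\E A(g')-\E A(g)\to0$ by the Cauchy--Schwarz inequality.

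Replacing $g$ by $g'$ adds $\theta N|N^{-1}\sum\eta_ip_i|^2$ to $H(\sigma)$. In particular, $\E[A(g')\mid\eta]\ge0$, so in a lower bound we may discard a set of $\eta$ of vanishing probability. We thus fix $\eta$ such that the sets $I_\pm:=\{i:\eta_i=\pm1\}$ satisfy $|\alpha-\frac12|\le N^{-1/4}$, where $\alpha:=|I_+|/N$. We restrict the sum to configurations whose profiles on $I_\pm$ take prescribed values $d^\pm+o(1)$. On these, the added energy is $\theta N(|w|^2/4+o(1))$.

On this restricted set we use the interpolation $\sqrt tH+\sqrt{1-t}(H^++H^-)$ of \cite{gt}, where $H^\pm$ are independent versions of $H$ on $I_\pm$, normalized by $|I_\pm|^{-1/2}$. Write $R^\pm(\sigma,\sigma'):=|I_\pm|^{-1}\sum_{i\in I_\pm}p_i(p_i')^{\mathsf T}$. By Gaussian integration by parts, the derivative in $t$ of the interpolating free energy is
\[
\frac{\beta^2\alpha(1-\alpha)}2\,\E\big\langle|(R^+-R^-)(\sigma,\sigma')|^2-|(R^+-R^-)(\sigma,\sigma)|^2\big\rangle,
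\]
where $\sigma,\sigma'$ are independent samples from the Gibbs measure. We drop the first term. The second is $|P\operatorname{diag}(w)P|^2+o(1)=(1-2/\kappa)|w|^2+o(1)$. Letting $N\to\infty$, $\ep\to0$ and $\theta\uparrow1/\sqrt2$, we obtain
\[
f(\beta,d)\ge\frac{f(\beta,d^+)+f(\beta,d^-)}2+\Big(\frac\beta{\sqrt2}-\frac{(\kappa-2)\beta^2}{2\kappa}\Big)\frac{|w|^2}4.
\]
This is midpoint concavity, and continuity completes the proof.
\end{proof}

From now on $\kappa=4$ and $b:=\beta/(2\sqrt2)$. We identify the colors with the four vectors $\tau\in\{\pm1\}^3$ such that $\tau_1\tau_2\tau_3=1$, so that $\1_{\{\tau=\tau'\}}=(1+\tau\cdot\tau')/4$. A profile is then determined by $m:=\sum_\tau d_\tau\tau$. It satisfies $|d-u|^2=|m|^2/4$ and
\[
\sum_\tau d_\tau\tau\tau^{\mathsf T}=I+\hat m,\qquad
\hat m:=\begin{pmatrix}0&m_3&m_2\\ m_3&0&m_1\\ m_2&m_1&0\end{pmatrix}.
\]
We write $f_b(m):=f(\beta,d)$. Proposition~\ref{p.concave} says that
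\begin{equation}\label{e.concave}
m\mapsto f_b(m)-\tfrac12b(b-1)|m|^2\quad\text{is concave.}
\end{equation}

We next recall the Parisi functional. A \emph{path} is a pair $(a,x)$ of functions on an interval $[0,T]$, where $a$ is piecewise constant with values in the positive semidefinite $3\times3$ matrices, and $x$ is right-continuous and non-decreasing with values in $[0,1]$. We call the values of $x$ \emph{levels}, and set $\pi(q):=\int_0^qa$. Let $\Phi$ solve
\begin{equation}\label{e.pde}
\partial_q\Phi+\frac{b^2}2\,a\cdot\big(\nabla^2\Phi+x\,\nabla\Phi\,\nabla\Phi^{\mathsf T}\big)=0,\qquad\Phi(T,\cdot)=L,
\end{equation}
where, for $h\in\R^3$,
\begin{equation}\label{e.L}
L(h):=\log\sum_\tau e^{\tau\cdot h}=\log4+\sum_{i=1}^3\log\cosh h_i+\log\Big(1+\prod_{i=1}^3\tanh h_i\Big).
\end{equation}
Define
\[
\msc P(a,x):=\Phi(0,0)-\frac{b^2}4\int_0^Tx\,\mathrm d|\pi|^2.
\]
When we write $a=I$, it is understood that $T=1$, and $\mu$ denotes the probability measure on $[0,1]$ with $\mu([0,q])=x(q)$ for $q<1$.

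\begin{theorem}[\cite{pan.vec,bs}]\label{t.parisi}
We have $f_b(m)\le\msc P(a,x)$ for every path such that $\pi(T)=I+\hat m$. Moreover, $f_b(0)=\min_x\msc P(I,x)$.
\end{theorem}

The first statement is the upper bound in the Parisi formula of \cite{pan.vec} for the vector spins $\tau$, with all Lagrange multipliers set to zero. The second is \cite[Theorem~1.3 and (1.36)]{bs} in the present coordinates.

Suppose that the levels belong to a finite set $\{\zeta_1<\dots<\zeta_K\}\subset(0,1)$, not all of whose elements need be used. Let $(v_\alpha)_{\alpha\in\mathbb N^K}$ be the Ruelle cascade with these parameters. Attach to each vertex of depth $k$ an independent centered Gaussian vector of covariance $b^2\int_{\{x=\zeta_k\}}a$, and let $Z(\alpha)$ be the sum of these vectors along the branch leading to $\alpha$. Then
\[
\Phi(0,h)=\E\log\sum_\alpha v_\alpha e^{L(h+Z(\alpha))},
\]
and there is a similar formula at other times. The spatial derivatives of $\Phi$ are thus averaged cumulants of $\tau$, and are bounded by constants depending only on their order. By the maximum principle, $\Phi$ is Lipschitz in $b^2$ and in $x\in L^1$, which defines it for general $x$. By interpolation, its spatial derivatives also depend continuously on $(b,x)$, uniformly in $(q,h)$. We use these facts freely; see also \cite{chen.pde}.

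Let $\Phi^0$ solve \eqref{e.pde} with terminal condition $\sum_i\log\cosh h_i$. We use the invariance of cascades under reweighting (\cite{bolsz}, \cite[Section~4.1]{pan.book}), in the following form. Multiply each $v_\alpha$ by $\prod_i\cosh(h_i+Z_i(\alpha))$ and normalize. Up to a relabeling of the tree, the new weights and the vectors $h+Z(\alpha)$ then have the law of $(v_\alpha,X(\alpha))$, where $X$ is a tree-indexed Markov chain independent of $v$. This chain starts from $h$, and its step at depth $k$ is the Gaussian step tilted by the exponential of $\zeta_k$ times the increment of $\Phi^0$. In view of \eqref{e.L}, we get
\begin{equation}\label{e.parity}
\begin{gathered}
\Phi(0,h)=\log4+\Phi^0(0,h)+\E\log(1+Y),\\
Y:=\sum_\alpha v_\alpha\prod_{i=1}^3\tanh X_i(\alpha).
\end{gathered}
\end{equation}
The law of $Y$ is symmetric if $h=0$, and also if $a=I$ and $h_3=0$. In these cases, monotone convergence gives
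\begin{equation}\label{e.series}
\E\log(1+Y)=\frac12\E\log(1-Y^2)=-\sum_{n\ge2\text{ even}}\frac{\E Y^n}n.
\end{equation}

To describe these moments, fix $x$ on $[0,1]$. Let $\phi$ solve the scalar Parisi equation, and let $\xi$ be the associated diffusion:
\begin{gather*}
\partial_q\phi+\tfrac12b^2\big(\phi''+x(\phi')^2\big)=0,\qquad\phi(1,\cdot)=\log\cosh,\\
\mathrm d\xi=b^2x\,\phi'(q,\xi)\,\mathrm dq+b\,\mathrm dW.
\end{gather*}
Recall that $\phi(q,\cdot)$ is even, that $|\phi'|\le1$ and that $\phi''>0$. On an interval where $x$ is constant, the transition of $\xi$ is the Gaussian one tilted by the exponential of $x$ times the increment of $\phi$.

A \emph{genealogy} is a finite symmetric array $\bq=(q_{ll'})$ with entries in $[0,1]$, such that $q_{ll}=1$ and $q_{ll''}\ge\min(q_{ll'},q_{l'l''})$. Let $(\xi^l)$ be the branching version of $\xi$, started from $h\in\R$, in which $\xi^l$ and $\xi^{l'}$ coincide until time $q_{ll'}$ and are driven by independent noises afterwards. We set
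\[
Q_\bq(h):=\E\prod_l\tanh\xi^l(1).
\]

\begin{lemma}\label{l.genealogy}
If $\bq\le\tilde\bq$ entrywise, then $0\le Q_\bq(0)\le Q_{\tilde\bq}(0)$.
\end{lemma}

\begin{proof}
Let $\msc C$ be the set of bounded continuous functions on $\R$ that are either even or odd, and are nonnegative on $\R_+$. Let $\msc C^\uparrow$ consist of those that are also non-decreasing on $\R_+$. Both sets are stable under products.

They are also stable under the transition operators of $\xi$. Indeed, parity is preserved since the drift is odd. For an odd function, the trajectories that hit $0$ contribute nothing by reflection, which gives nonnegativity. For monotonicity, two copies started from $0\le h\le h'$ can be coupled so that they stay ordered, or so that their absolute values do. Working from the leaves to the root, we deduce that a product of functions in $\msc C$ of the particle positions at a given time has nonnegative expectation, if the starting point is $0$. In particular, $Q_\bq(0)\ge0$.

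For $t<1$, call $\bq$-blocks the classes of the relation $q_{ll'}>t$. For such a block $B$, let $F_B(t,h)$ be the conditional expectation of $\prod_{l\in B}\tanh\xi^l(1)$ given that the block is at $h$ at time $t$. Then $F_B(t,\cdot)\in\msc C^\uparrow$, and so $F_B'(t,\cdot)\in\msc C$. Let $\tilde\xi$ branch according to $\tilde\bq$ and start from $0$. Each $\bq$-block $B$ lies in a $\tilde\bq$-block, so it has a position $\tilde\xi^B(t)$. The function
\[
t\mapsto\E\prod_BF_B(t,\tilde\xi^B(t))
\]
is continuous, and goes from $Q_\bq(0)$ to $Q_{\tilde\bq}(0)$. Between branching times, It\^o's formula shows that its derivative is a sum of terms
\[
b^2\,\E\Big[F_{B_1}'F_{B_2}'\prod_{B\ne B_1,B_2}F_B\Big],
\]
one for each pair of $\bq$-blocks in the same $\tilde\bq$-block. All of these are nonnegative.
\end{proof}

\begin{proof}[Proof of part (3) of Theorem~\ref{t.main}]
Relabel the colors so that
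\[
d_{+++}\ge d_{--+}\ge d_{+--}=d_{-+-}.
\]
Then $0\le m_1=m_2\le m_3\le1$, so $D:=I+\hat m$ is itself a genealogy. Let $x$ be a non-decreasing step function with values in $(0,1)$. By Theorem~\ref{t.parisi} and density, it suffices to construct a path $(a,\tilde x)$ ending at $D$ with $\msc P(a,\tilde x)\le\msc P(I,x)$.

Cut $[0,1)$ into finitely many intervals on which $x$ and the $D$-blocks are constant. For each interval and each block $B\subset\{1,2,3\}$ present on it, create a piece of path of the same length, with
\[
a=\1_B\1_B^{\mathsf T},\qquad\tilde x=x/|B|.
\]
Concatenate these pieces by increasing level, breaking ties by their original time. Coordinate $i$ receives its noise of original time $q$ at level
\[
x_i(q):=\frac{x(q)}{\#\{j:D_{ij}>q\}}.
\]
Since $x_i$ is non-decreasing, the pieces involving $i$ remain in chronological order. The path ends at $D$, and
\[
\int\tilde x\,\mathrm d|\pi|^2=\sum_{i,j}\int_0^{D_{ij}}x_i(q)\,\mathrm d(q^2)=3\int_0^1x(q)\,\mathrm d(q^2).
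\]
The integral terms in the two functionals therefore agree.

Start from $h=0$. During a piece with block $B$, the coordinates in $B$ are equal and the others do not move. By backward induction, the coordinates in $B$ contribute $|B|\phi$ to $\Phi^0$: indeed, the step at level $x/|B|$ sends $|B|\phi$ to
\[
\frac{|B|}x\log\E\exp\Big(\frac x{|B|}\,|B|\phi\Big)=|B|\cdot\frac1x\log\E e^{x\phi}.
\]
Thus $\Phi^0(0,0)=3\phi(0,0)$ for both paths, and each tilted step is a transition of $\xi$.

It remains to compare the moments in \eqref{e.series}. Use one cascade containing the levels of both paths. Fix leaves $\alpha^1,\dots,\alpha^n$, and let $\ell_{ll'}$ be the level of the last common ancestor of $\alpha^l$ and $\alpha^{l'}$, the root having level $0$. For each path, the $3n$ variables $X_i(\alpha^l)$ are the endpoints of a branching version of $\xi$. The genealogies for $(I,x)$ and $(a,\tilde x)$ are, respectively,
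\begin{align*}
q_{(i,l),(j,l')}&=\1_{\{i=j\}}\operatorname{Leb}\{x\le\ell_{ll'}\},\\
\tilde q_{(i,l),(j,l')}&=\min\big(D_{ij},\operatorname{Leb}\{x_i\le\ell_{ll'}\}\big).
\end{align*}
As $x_i\le x$, we have $\bq\le\tilde\bq$. By Lemma~\ref{l.genealogy}, each moment $\E Y^n$ is at least as large for the new path. We conclude using \eqref{e.parity} and \eqref{e.series}.
\end{proof}

In the rest of the paper, $\Phi$ is the solution of \eqref{e.pde} with $a=I$. It is invariant under permutations of the coordinates and under changes of two signs. Hence $\partial_1^i\partial_2^j\partial_3^k\Phi(q,0)=0$ unless $i,j,k$ have the same parity. The next lemma provides the sign on which local stability rests.

\begin{lemma}\label{l.fourth}
For every $b>0$ and every $x$, we have $\partial_1^2\partial_2^2\Phi(0,0)\le0$. The inequality is strict unless $x\equiv1$.
\end{lemma}

\begin{proof}
For $h\in\R$, put
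\[
\Delta(h):=\Phi(0,(h,h,0))-2\Phi(0,(h,0,0))+\Phi(0,0).
\]
By the symmetries of $\Phi$, we have $\Delta(h)=\frac14h^4\partial_1^2\partial_2^2\Phi(0,0)+o(h^4)$.

Suppose first that $x$ is a step function with values in $(0,1)$. The three coordinates of $X$ are independent. At the point $(h_1,h_2,0)$, we therefore have $\E Y^n=\E[Q_\bq(h_1)Q_\bq(h_2)Q_\bq(0)]$, where $\bq$ is the genealogy of $n$ leaves sampled from the cascade. The function $\Phi^0$ is additive and does not contribute to $\Delta$. Thus
\[
\Delta(h)=-\sum_{n\ge2\text{ even}}\frac1n\E\big[(Q_\bq(h)-Q_\bq(0))^2Q_\bq(0)\big].
\]
Each expectation is nonnegative by Lemma~\ref{l.genealogy}. We keep only $n=2$, for which the branching time has law $\mu$. Writing $Q_s(h):=\E[\phi'(s,\xi(s))^2\mid\xi(0)=h]$, we get
\begin{equation}\label{e.two}
\Delta(h)\le-\frac12\int(Q_s(h)-Q_s(0))^2Q_s(0)\,\mu(\mathrm ds).
\end{equation}
This extends to every $x$ by continuity, and proves the first claim.

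Now let $s>0$. Clearly $Q_s(0)>0$. Differentiating the flow of $\xi$ gives
\[
Q_s'(h)=\E\Big[2(\phi'\phi'')(s,\xi(s))\exp\Big(b^2\int_0^sx\,\phi''(q,\xi(q))\,\mathrm dq\Big)\Big].
\]
Again, trajectories that hit $0$ contribute nothing. For small $h>0$, the process $h+bW$ stays positive until time $s$ and ends in $[1,2]$ with probability at least $c_sh$, where $c_s>0$. On this event, $\xi$ stays positive and ends in $[1,2+b^2]$. It follows that $\liminf_{h\downarrow0}h^{-2}(Q_s(h)-Q_s(0))>0$. If $x\not\equiv1$, then $\mu((0,1])>0$, and the strict inequality follows from \eqref{e.two} and Fatou's lemma.
\end{proof}

We also need two consequences of optimality.

\begin{lemma}\label{l.optimal}
If $x$ minimizes $\msc P(I,\cdot)$, then $0\le b\,\partial_1^2\Phi(0,0)\le1$. If $x_n$ is a minimizer at $b_n$, with $b_n\to1$ and $x_n\to1$ in $L^1$, then $x_n\to1$ uniformly.
\end{lemma}

\begin{proof}
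Let $\mathrm dU=b^2x\nabla\Phi(q,U)\,\mathrm dq+b\,\mathrm dW$ in $\R^3$, with $U(0)=0$, and set
\[
\Gamma(q):=\tfrac13\E|\nabla\Phi(q,U(q))|^2,\qquad G(q):=\int_0^q(\Gamma(s)-s)\,\mathrm ds.
\]
It\^o's formula shows that $\Gamma$ is $C^1$ with Lipschitz derivative, and that
\begin{equation}\label{e.gamma}
\Gamma'=\frac{b^2}3\E|\nabla^2\Phi|^2,\qquad\Gamma''=\frac{b^4}3\E\Big[|\nabla^3\Phi|^2-2x\tr\big((\nabla^2\Phi)^3\big)\Big].
\end{equation}
Linearizing \eqref{e.pde}, we see that the derivative of $\msc P(I,\cdot)$ in the direction $y-x$ is $\frac32b^2\int(y-x)G'$. The choice $y=\1_{[q,1]}$ gives $G(q)\le\int G\,\mathrm d\mu$ for all $q$. Every point of the support of $\mu$ therefore maximizes $G$. Since $G'(0)=0$ and $G'(1)<0$, at each such point we have
\begin{equation}\label{e.opt}
G'(q)=0\quad\text{and}\quad G''(q)\le0.
\end{equation}

Let $q$ be the smallest point of the support. As $x=0$ on $[0,q)$, we have $\E\nabla^2\Phi(q,U(q))=\partial_1^2\Phi(0,0)I$. Jensen's inequality then gives $(b\,\partial_1^2\Phi(0,0))^2\le\Gamma'(q)\le1$. Since $\Phi$ is convex in space, this is the first claim.

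For the second claim, suppose that $x_n(0)\le1-2\ep$ along a subsequence, with $\ep>0$. Let $q_n:=\inf\{q:x_n(q)>1-\ep\}$. Then $q_n>0$, $q_n\to0$, and $q_n$ belongs to the support of $\mu_n$. The spatial derivatives of $\Phi_n$ converge uniformly to those of $L$, and we have $\nabla^2L(0)=I$ and $|\nabla^3L(0)|^2=6$. By \eqref{e.gamma}, for large $n$,
\[
\Gamma_n''=2(1-x_n)+o(1)\ge\ep\quad\text{a.e.\ on }(0,q_n).
\]
So $G_n'$ is strictly convex on $[0,q_n]$ and vanishes at both ends. This forces $G_n''(q_n)>0$, contradicting \eqref{e.opt}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{t.main}]
A symmetric concave function on $\msc D$ is maximal at $u$. For $0<b<1$, it thus follows from \eqref{e.concave} that $u$ is the unique maximizer of $f(\beta,\cdot)$.

For $x\equiv1$, we have $\Phi(q,\cdot)=L+\frac32b^2(1-q)$ and $\msc P(I,x)=\log4+\frac34b^2$. By Lemma~\ref{l.optimal}, this is not a minimizer when $b>1$. This proves the last sentence of the theorem. It remains to prove (2) for $b>1$, and (1) for $b\ge1$ close to $1$.

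\smallskip
\emph{Step 1: a trial path.} Let $x$ minimize $\msc P(I,\cdot)$. Let $r:=|m|>0$ be small, and put $q_0:=3r/2$. We use the path on $[0,1]$ given by
\begin{equation}\label{e.trial}
a:=I+q_0^{-1}\hat m\,\1_{[0,q_0)},\qquad\tilde x:=x\,\1_{[r/2,1]}.
\end{equation}
The matrix $a$ is positive since $|\hat m|=\sqrt2\,r<q_0$. We have $\pi(q)=qI+k(q)\hat m$ with $k(q):=\min(q/q_0,1)$, and so $|\pi|^2=3q^2+2r^2k^2$. Define
\begin{align*}
J&:=\int_0^1\tilde x\,\mathrm d|\pi|^2-3\int_0^1x\,\mathrm d(q^2)\\
&\phantom{:}=2r^2\int_{r/2}^{q_0}x\,\mathrm d(k^2)-3\int_0^{r/2}x\,\mathrm d(q^2).
\end{align*}
Since $x$ is non-decreasing, we have $2r^2\ge J\ge x(r/2)(\frac{16}9-\frac34)r^2\ge0$.

The solution $\tilde\Phi$ associated with \eqref{e.trial} equals $\psi:=\Phi(q_0,\cdot)$ at time $q_0$. We integrate \eqref{e.pde} in time and substitute the result into itself three times. Since all spatial derivatives are bounded, this gives
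\[
\tilde\Phi(0,0)=\psi(0)+S_1+S_2+S_3+O(r^4).
\]
Here $S_j$ is a $j$-fold iterated integral over $[0,q_0]$ of a fixed polynomial in $b^2a$, $\tilde x$, and the derivatives of $\psi$ at $0$. The error is uniform in $x$, in the direction of $m$, and in bounded $b$. Using $\nabla\psi(0)=0$ and $\nabla^2\psi(0)=\chi I$, where $\chi:=\partial_1^2\psi(0)$, we find
\begin{align*}
S_1&=\tfrac12b^2\chi\tr\pi(q_0),\\
S_2&=\frac{b^4}4\iint_{0<s<t<q_0}\Big[(a(s)\cdot\nabla^2)(a(t)\cdot\nabla^2)\psi(0)+2\chi^2\tilde x(t)\,a(s)\cdot a(t)\Big]\\
&=\frac{b^4}8(\pi(q_0)\cdot\nabla^2)^2\psi(0)+\frac{b^4\chi^2}4\int_0^{q_0}\tilde x\,\mathrm d|\pi|^2.
\end{align*}
By symmetry, the term linear in $m$ in $(\pi(q_0)\cdot\nabla^2)^2\psi(0)$ vanishes, and the quadratic one is $4r^2\partial_1^2\partial_2^2\psi(0)$. We subtract the same expansion for $(I,x)$, and denote by $R$ the difference of the two terms $S_3$. Then $R=O(r^3)$, and
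\begin{equation}\label{e.expand}
\begin{split}
f_b(m)-f_b(0)&\le\msc P(a,\tilde x)-\msc P(I,x)\\
&=\frac{b^4r^2}2\partial_1^2\partial_2^2\psi(0)+\frac{b^2}4(b^2\chi^2-1)J+R+O(r^4).
\end{split}
\end{equation}
The derivatives of $\psi$ differ from those of $\Phi(0,\cdot)$ by $O(r)$. Lemma~\ref{l.optimal} and the bounds on $J$ thus give
\begin{equation}\label{e.local}
f_b(m)\le f_b(0)+\frac{b^4}2\partial_1^2\partial_2^2\Phi(0,0)\,r^2+O(r^3).
\end{equation}
For $b>1$ we know that $x\not\equiv1$, so Lemma~\ref{l.fourth} completes the proof of (2).

\smallskip
\emph{Step 2: the cubic term.} The quadratic term in \eqref{e.local} may degenerate as $b\downarrow1$. We therefore compute the value $R_*$ of $R$ for $b=1$ and $x\equiv1$. The equality in \eqref{e.expand} does not require $x$ to be a minimizer, and here its first two terms vanish.

The trial path has level $0$ until time $r/2$ and level $1$ afterwards. Let $V$ be a Gaussian vector with mean $\frac23m$ and covariance $\frac r2I+\frac13\hat m$. Using $\frac12\tau\cdot\hat m\tau=m\cdot\tau$, we can solve \eqref{e.pde} explicitly and get
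\[
R_*+O(r^4)=\E L(V)-\log4-\frac{3r}4+\Big(\frac3{16}-\frac49\Big)r^2.
\]
From \eqref{e.L},
\begin{multline*}
L(h)-\log4=\sum_i\Big(\frac{h_i^2}2-\frac{h_i^4}{12}+\frac{h_i^6}{45}\Big)\\
+h_1h_2h_3\Big(1-\frac{|h|^2}3\Big)-\frac{(h_1h_2h_3)^2}2+O(|h|^7).
\end{multline*}
Write $p:=m_1m_2m_3$. Up to errors $O(r^4)$, Wick's formula yields
\begin{align*}
\E\sum_i\Big(\frac{V_i^2}2-\frac{V_i^4}{12}+\frac{V_i^6}{45}\Big)&=\frac{3r}4+\Big(\frac29-\frac3{16}\Big)r^2+\Big(\frac18-\frac19\Big)r^3,\\
\E V_1V_2V_3&=\frac29r^2+\frac8{27}p,\\
\frac13\E V_1V_2V_3|V|^2&=\frac13r^3+\frac49p,\\
\frac12\E(V_1V_2V_3)^2&=\Big(\frac1{16}+\frac1{18}\Big)r^3+\frac4{27}p.
\end{align*}
Since $|p|\le r^3/(3\sqrt3)$, we conclude that, for small $r$,
\begin{equation}\label{e.cubic}
R_*=-\frac7{16}r^3-\frac8{27}p+O(r^{7/2})\le-\frac{r^3}3.
\end{equation}

\smallskip
\emph{Step 3: conclusion.} If (1) fails, there are $b_n\ge1$ tending to $1$ such that $0$ is not the unique maximizer of $f_{b_n}$. Let $x_n$ be corresponding minimizers of $\msc P(I,\cdot)$. Passing to a subsequence, we may assume that $x_n\to x_\infty$ in $L^1$. We claim that there are $c,\rho>0$ such that, for all large $n$,
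\begin{equation}\label{e.ball}
f_{b_n}(m)\le f_{b_n}(0)-c|m|^3\qquad\text{whenever }|m|\le\rho.
\end{equation}

If $x_\infty\not\equiv1$, then $\partial_1^2\partial_2^2\Phi_n(0,0)$ converges to a negative number by Lemma~\ref{l.fourth}, and \eqref{e.ball} follows from \eqref{e.local}.

If $x_\infty\equiv1$, then $x_n\to1$ uniformly by Lemma~\ref{l.optimal}. The spatial derivatives of $\Phi_n$ converge uniformly to those of $L$. By the polynomial form of $S_3$, we get $R=R_*+o(1)r^3$, where $o(1)$ tends to zero with $n$, uniformly in $m$. Moreover, $\tr\nabla^2L+|\nabla L|^2=3$ is constant, so \eqref{e.pde} shows that the spatial derivatives of $\partial_q\Phi_n$ tend to zero uniformly. The derivatives of $\psi$ thus differ from those of $\Phi_n(0,\cdot)$ by $o(1)r$. By Lemmas~\ref{l.fourth} and~\ref{l.optimal}, the first two terms in the last line of \eqref{e.expand} are at most $o(1)r^3$. Now \eqref{e.ball} follows from \eqref{e.cubic}.

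Finally, let $|m|>\rho$. We apply \eqref{e.concave} on the segment from $0$ to $m$, and \eqref{e.ball} at $\rho m/|m|$, to obtain
\[
f_{b_n}(m)-f_{b_n}(0)\le-c\rho^2|m|+\tfrac12b_n(b_n-1)|m|^2.
\]
As $|m|\le\sqrt3$, the right side is negative for all such $m$ once $n$ is large. Hence $0$ is the unique maximizer of $f_{b_n}$, a contradiction.
\end{proof}

Theorem~\ref{t.main} stops short of color symmetry at all temperatures. It leaves room for a jump, at some $\beta\ge\beta_*$, to a profile whose two smallest entries differ. The proof of (3) needs $I+\hat m$ to be a genealogy, and does not apply to such profiles. The proof of (1) gives no explicit value of $\beta_*$.

Dividing by $\beta$ and letting $\beta\to\infty$, we see that (3) also holds for ground-state energies. The choice $d=(\frac12,\frac12,0,0)$ shows that the balanced ground-state energy with four colors is at least the one with two colors. This quantity is therefore not strictly decreasing in $\kappa\ge2$, contrary to a conjecture in \cite[Open problem~1]{kim}.

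We close by placing these results among earlier ones. The model was introduced in \cite{es}. The prediction that a ferromagnetic phase appears at low temperature for every $\kappa>2$, with four colors as the borderline case, is stated in \cite{dpr}; we refer to \cite{mourrat} for a careful account of this literature. Bates and Sohn \cite{bs} proved that the optimal path can be taken symmetric when the profile is uniform, and suggested that this profile is always optimal. After the counterexample of \cite{mourrat}, Kim \cite{kim} obtained symmetry breaking at zero temperature for $\kappa\ge56$, and proved color symmetry at high temperature by a second-moment argument. For four colors, his range is $\beta<\sqrt{6\log3}\approx2.57$, to be compared with $2\sqrt2\approx2.83$. Dey and Kang \cite{dk} describe the fluctuations in the same range. In both works the free energy takes its paramagnetic value. Chen \cite{chen.corr} proved color symmetry at all temperatures after adding the interaction $\frac\gamma N\sum_{i,j}\1_{\{\sigma_i=\sigma_j\}}$ to $H_N$ with $\gamma=-\beta/2$, and studied general $\gamma$ in \cite{chen.ferro}. Proposition~\ref{p.concave} shows that $\gamma\le\frac1{\sqrt2}-\frac{(\kappa-2)\beta}{2\kappa}$ suffices.

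Several ingredients of the proofs are borrowed. The second-moment bound for a weak planted spike is standard \cite{pwbm}, and its use to exclude ferromagnetism is close in spirit to Nishimori's argument \cite{nishimori}. Writing four colors as Ising spins is the classical Ashkin--Teller representation. Lowering the level of a field shared by several replicas is a device from Talagrand's bounds for coupled systems \cite{talagrand}. Series such as \eqref{e.series} are familiar from diluted models \cite{fl}, the classes of functions in Lemma~\ref{l.genealogy} come from the theory of Griffiths inequalities \cite{ginibre}, and the optimality conditions in Lemma~\ref{l.optimal} follow the scalar case \cite{ac}.

\end{document}
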